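\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Gradient Descent From Zero Initialization Trains Unfolded ISTA to Recover Every Sparse Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolded networks such as the learned iterative soft-thresholding algorithm (LISTA) are trained on examples and then applied to new instances of a linear inverse problem.
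Existing theory shows that accurate LISTA weights exist, and gives conditions under which gradient descent fits a small training set. It does not show that training finds accurate weights.
We prove that it does, for an $L$-layer network with exact soft-thresholding, shared weights, no self-connections, and a learned threshold with a geometric floor.
Both weight matrices start at zero and are trained end to end on the squared loss with constant step sizes.
The forward operator is unknown and need only satisfy a restricted isometry condition, which permits a sparsity level $k$ within logarithmic factors of the number of measurements.
Training uses $O(L)$ mini-batch steps and $\tilde O(Lm^2/k)$ random sparse signals of dimension $m$, whose nonzero entries are bounded away from zero.
The resulting network recovers \emph{every} $k$-sparse vector of norm at most $\sqrt k$ with error at most $2^{-L}\sqrt k$, and it is stable to noise.
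The same holds for full-batch gradient descent on a fixed noiseless training set of polynomial size.
The key step shows, through Hadamard products, that the mean backpropagated gradient is controlled in the restricted isometry norm.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a sparse vector from few linear measurements is a basic task in signal processing \cite{FR}.
Model-based methods, such as the iterative soft-thresholding algorithm (ISTA) \cite{ISTA}, come with recovery guarantees but require the forward operator.
Algorithm unfolding treats the iterations of such a method as layers of a network and learns their weights from examples \cite{GL,Monga}.
Its prototype is learned ISTA (LISTA) \cite{GL}.
The central theoretical question is whether training produces a correct recovery algorithm.

Three lines of work address parts of this question.
The first shows that good weights \emph{exist}.
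In \cite{Chen,ALISTA,Hyper}, weights are constructed for which the error decays at least geometrically with depth, under coherence conditions that confine the sparsity to $k=O(\sqrt n)$ for $n$ measurements. Related constructions under restricted isometry conditions appear in \cite{Xin}.
The second bounds the \emph{generalization gap} \cite{Shultzman,Schnoor,Chou}, which is useful once a small training loss has been reached.
The third concerns \emph{optimization}.
Shah et al.\ \cite{Shah} apply the PL$^*$ framework of \cite{LZB} to unfolded networks with smoothed thresholding. They assume a well-conditioned tangent kernel and require the number of samples to lie below a threshold.
Their guarantee concerns the training loss only. They leave open the exact soft-threshold, a learnable threshold, and the number of samples needed for generalization.

Two neighboring problems have learning guarantees.
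Karan et al.\ \cite{Karan} show that layerwise training of the scalar denoisers in unrolled approximate message passing asymptotically matches the Bayes denoisers. There the operator is known and Gaussian, and the matrices are not trained.
In dictionary learning, gradient methods converge from a good initial dictionary when $k$ is at most about $\sqrt n$ \cite{Arora,NOODL}. This includes backpropagation through an unrolled encoder \cite{PUDLE}, whose matrices are tied to the dictionary by construction.

In this work, we train the two matrices of LISTA as independent parameters, starting from zero, and follow them until the network solves the inverse problem. To our knowledge this is the first such guarantee. The contributions are as follows:
\begin{itemize}
\item We prove that mini-batch gradient descent (GD) on the output loss yields a network whose error bound halves at every layer, simultaneously for all bounded $k$-sparse vectors (Theorem \ref{thm:sgd}). The thresholding is exact and the threshold is trained. No layerwise training, projection, or warm start is used.
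\item The operator need only satisfy the restricted isometry property (RIP). For Gaussian operators this allows $k$ of order $n/\log^2m$, beyond the range of the existence results in \cite{Chen,ALISTA,Hyper}.
\item We prove that training produces the coupling $W_2\approx I-W_1A$. It was shown in \cite{Chen} to be necessary for convergence, and was observed there in experiments.
\item We obtain the same conclusions for full-batch GD on a fixed training set (Theorem \ref{thm:gd}). The condition on the number of samples is a lower bound, and there is no upper threshold.
\item We show that averaging a product of matrices over a random support preserves restricted norms, with no loss in the dimension (Theorem \ref{thm:avg}). This is what lets us follow backpropagation beyond the coherence regime.
\end{itemize}
Two devices are borrowed. Computing the gradient on the event that thresholding finds the true support follows \cite{Arora,NOODL,PUDLE}, as does the signal model. Geometrically decreasing thresholds, and the count of false detections used to analyze them, come from continuation methods \cite{HYZ,XZ}.

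\textbf{Outline:}
Section II describes the network and its training.
Section III develops the averaging inequality.
Section IV proves the optimization and recovery guarantees.
Section V gives examples, and Section VI concludes. Longer proofs are in the Appendix.

\textbf{Notations:}
Vectors are bold, $[L]=\{1,\dots,L\}$, and $\|\cdot\|$ is the Euclidean or spectral norm.
The diagonal and off-diagonal parts of a square matrix $M$ are $M_d$ and $M_o$.
The coordinate projection onto a set $U$ is $D_U$. We use the restricted norms
\[
\|M\|_k=\max_{|U|,|V|\le k}\|D_UMD_V\|,\qquad \|M\|_{(k)}=\max_{|U|\le k}\|D_UM\|,
\]
the second also for rectangular matrices and vectors.
Note that $\|M_d\|\le\|M\|_k$ and $\|M_o\|_k\le2\|M\|_k$.
A random variable $X$ is $b$-sub-Gaussian if $(\E|X|^j)^{1/j}\le b\sqrt j$ for all $j\ge1$.
The symbol $\tilde O(\cdot)$ hides logarithmic factors.

\section{Problem Formulation}
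\subsection{LISTA}
We observe $\y=A\x+\e$, where $A\in\R^{n\times m}$, $n<m$, the vector $\x$ is $k$-sparse, and $\e$ is noise.
Let $S_\lambda(u)=\operatorname{sign}(u)\max(|u|-\lambda,0)$ act entrywise.
With step size $\tau$ and regularization parameter $\gamma$, ISTA is
\begin{equation}
\x^l=S_{\gamma\tau}\big(\tau A^T\y+(I-\tau A^TA)\x^{l-1}\big),\qquad \x^0=0.
\label{eq:ista}
\end{equation}
LISTA replaces the two matrices by free parameters. As in \cite{GL}, we share them among the $L\ge2$ layers:
\begin{equation}
\x^l=S_{\lambda_l}\big(W_1\y+W_2\x^{l-1}\big),\qquad \x^0=0,\quad l\in[L].
\label{eq:lista}
\end{equation}
The diagonal of $W_2$ is fixed at zero, as it is in \eqref{eq:ista} for unit-norm columns and $\tau=1$.
We keep the product form of the ISTA threshold:
\begin{equation}
\lambda_l=\gamma_l\tau,\qquad \tau=\|W_1\|_F/\sqrt m,\qquad \gamma_l=\max\{\gamma,\theta2^{1-l}\}.
\label{eq:thr}
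\end{equation}
For $W_1=\tau A^T$ and unit-norm columns, this formula returns the ISTA step size.
The maximum is the usual continuation rule \cite{HYZ}, with $\theta$ a fixed small constant.
The trainable parameters are $\Theta=(W_1,W_2,\gamma)$.

\subsection{Training Problem}
The learner receives pairs $(\y,\x)$ and is not given $A$.
The loss of a pair is $\frac12\|\x^L-\x\|^2$.
Let $D^l$ project onto the \emph{active set} of layer $l$, namely the coordinates whose input has magnitude at least $\lambda_l$.
Backpropagation computes
\begin{equation}
\h^L=D^L(\x^L-\x),\quad \h^{l-1}=D^{l-1}W_2^T\h^l,\quad \psi_l=-\operatorname{sign}(\x^l)^T\h^l,\quad H=\sum_{l=1}^L\h^l\y^T.
\label{eq:bp}
\end{equation}
The gradients with respect to $W_1$, $W_2$, and $\gamma$ are
\begin{equation}
\nabla_1=H+\Big(\sum_l\gamma_l\psi_l\Big)\frac{W_1}{m\tau},\qquad
\nabla_2=\Big(\sum_{l=2}^L\h^l(\x^{l-1})^T\Big)_o,\qquad
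\nabla_\gamma=\tau\!\!\sum_{l:\,\gamma>\theta2^{1-l}}\!\!\psi_l.
\label{eq:grad}
\end{equation}
These formulas also fix the conventions at nondifferentiable points.
In particular, at $W_1=0$ the activation $S_0$ is the identity, and the second term of $\nabla_1$ is taken to be zero.

Let $k\ge2$, $p=k/m$, and $p_2=\frac{k(k-1)}{m(m-1)}\in[p^2/2,p^2]$.
With a bar denoting the average over a batch, training starts at $\Theta_0=(0,0,\theta)$ and repeats
\begin{equation}
W_1\leftarrow W_1-\frac{\eta}{p}\bar\nabla_1,\qquad
W_2\leftarrow W_2-\frac{\chi\eta}{p_2}\bar\nabla_2,\qquad
\gamma\leftarrow\gamma-\frac{\chi^2\theta\eta}{k}\bar\nabla_\gamma.
\label{eq:gd}
\end{equation}
Here $\eta\in(0,1]$ is the learning rate and $\chi$ is a small constant.
The factors $p$ and $p_2$ are the frequencies with which one or two given coordinates lie in a random support.

We ask whether \eqref{eq:gd} reaches a network that recovers all sparse vectors, and how many steps and samples this takes.

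\section{Revisiting the Restricted Isometry Property}
\begin{definition}
The matrix $A$ satisfies the RIP with constant $\delta$ if $\big|\|A\x\|^2-\|\x\|^2\big|\le\delta\|\x\|^2$ for every $2k$-sparse $\x$.
\end{definition}
The RIP gives $\|A^TA-I\|_k\le\delta$ and $\|A^T\|_{(k)}\le\sqrt{1+\delta}$. It also gives $\|MA\|_k\le\sqrt{1+\delta}\,\|M\|_{(k)}$ for $M\in\R^{m\times n}$. We need two further consequences.

\begin{lemma}\label{lem:rip}
Under the RIP, $p\le2\delta$, and $\|MA^T\|_{(k)}\le3\sqrt\delta\,\|M\|_k/p$ for every $M\in\R^{m\times m}$.
\end{lemma}
\begin{proof}
Split $[m]$ into at most $2/p$ blocks of size at most $k$.
This gives $\|M\|\le(2/p)\|M\|_k$ and $\|M\|_{(k)}\le\sqrt{2/p}\,\|M\|_k$.
Since $n<m$, we have $1\le\|A^TA-I\|\le2\delta/p$. Hence $\|A\|^2\le4\delta/p$, and both claims follow.
\end{proof}

When every layer finds the support of $\x$, the gradient is a sum of products of matrices separated by the projection onto that support.
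Training averages over random supports, whereas recovery of all sparse vectors needs a bound on every support.
The following theorem connects the two.

\begin{theorem}\label{thm:avg}
Let $2\le k\le m/2$, let $J$ be a uniformly random $k$-subset of $[m]$, and put $D=D_J$.
For deterministic $M_1,\dots,M_r\in\R^{m\times m}$, the matrix $F=\E[DM_1D\cdots DM_rD]$ satisfies
\[
\|F_d\|\le p\prod_{a=1}^r\|M_a\|_k,\qquad \|F_o\|_k\le3^{r+1}p^2\prod_{a=1}^r\|M_a\|_k.
\]
\end{theorem}
\begin{proof}
The random product has norm at most $\prod_a\|M_a\|_k$, and its $(i,i)$ entry vanishes unless $i\in J$. This proves the first bound.

Let $R$ be a uniformly random $(k-2)$-subset of $[m]$. For $i\ne j$,
\[
F_{ij}=\frac{\binom m{k-2}}{\binom mk}\,
\E_R\Big[\mathbb I_{i\notin R}\,\mathbb I_{j\notin R}\,\big(M_1D_{R\cup\{i,j\}}M_2\cdots D_{R\cup\{i,j\}}M_r\big)_{ij}\Big].
\]
The prefactor is at most $4p^2$.
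Fix $R$ and expand each projection as $D_R+D_{\{i\}}+D_{\{j\}}$.
Each of the $3^{r-1}$ terms is a product of entries of the form $X_{ii}$, $X_{jj}$, $X_{ij}$, or $X_{ji}$.
Each $X$ is a product of consecutive matrices $M_a$ separated by $D_R$. It does not depend on $(i,j)$, and $\|X\|_k$ is at most the product of the corresponding $\|M_a\|_k$.
At least one factor has the form $X_{ij}$, because the indices start at $i$ and end at $j$.

Viewed as a matrix indexed by $(i,j)$, the term is therefore a nonempty Hadamard product of matrices $X$ or $X^T$, multiplied on the left and right by diagonal matrices $X_d$ and $I-D_R$.
Schur's inequality $\|X\circ X'\|\le\|X\|\|X'\|$ \cite[Thm.~5.5.1]{HJ}, applied to each $k\times k$ submatrix, bounds its $\|\cdot\|_k$ norm by $\prod_a\|M_a\|_k$.
Summing, averaging over $R$, and removing the diagonal gives the factor $8\cdot3^{r-1}p^2\le3^{r+1}p^2$.
\end{proof}

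\begin{definition}
A \emph{restricted polynomial} is a finite sum $\Phi$ of terms $c\,DM_1D\cdots M_rD$, with $r\ge0$ and deterministic $c,M_a$.
Its \emph{weight} $w(\Phi)$ is the infimum of $\sum|c|\prod_a(3\|M_a\|_k)$ over all such representations.
\end{definition}
The weight is subadditive, submultiplicative, and invariant under transposition. By Theorem \ref{thm:avg},
\begin{equation}
\|\Phi\|\le w(\Phi),\qquad\|(\E\Phi)_d\|\le p\,w(\Phi),\qquad\|(\E\Phi)_o\|_k\le3p^2w(\Phi).
\label{eq:weight}
\end{equation}

\section{Optimization Guarantees}
We define a set of admissible parameters that moves with the step $t$.
We then show that admissible networks recover all sparse vectors, compute the mean gradient on this set, and prove that GD stays in it.

\subsection{Assumptions}\label{sec:ass}
Training pairs are independent.
Each signal has a uniformly random support $J$ of size $k$.
On $J$, the signs are independent and uniform. The magnitudes are independent copies of a random variable $a$, independent of the signs, with
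\[
0<a_-\le a\le a_+,\qquad \E a^2=1,\qquad \kappa:=\E a<1.
\]
The last condition says only that the magnitudes are not constant.
We write $\s=\operatorname{sign}(\x)$ and $D=D_J$.
The noise is $\e=\sigma\e_0$, with $\e_0$ standard Gaussian and independent of $\x$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the law of $a$.
We fix $\chi>0$ sufficiently small in terms of this law and define
\[
\theta=\chi^3,\quad \alpha=\tfrac12(1-\kappa)\chi^2\theta,\quad K=\theta^{-13},\quad
\Lambda=\ln\frac{mL}{\eta},\quad \omega=\frac{\theta}{\sqrt\Lambda},\quad t_*=\Big\lceil\frac{L}{\alpha\eta}\Big\rceil.
\]
Thus $\theta,\alpha,K$ do not depend on $m,n,k,L$, or $\eta$.
We assume that $A$ satisfies the RIP and that
\begin{equation}
\delta\le\theta^6/\sqrt\Lambda,\qquad \sigma\le2^{-L}\theta^6/\sqrt\Lambda.
\label{eq:ass}
\end{equation}
By Lemma \ref{lem:rip}, this implies $k\le m/2$.

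Put $B=((A^TA)_d)^{-1}A^T$ and $G=BA-I$.
Then $G_d=0$, $\|G\|_k\le3\delta$, $\|B\|_{(k)}\le1+2\delta$, and the rows of $B$ have norm $1+O(\delta)$.
The linear map $\Pi(M)=M-(MA)_dB$ satisfies $\|\Pi(M)\|_{(k)}\le3\|M\|_{(k)}$, and it vanishes when $M$ is a diagonal matrix times $A^T$.
We describe $\Theta$ through
\[
Z=(W_1A)_d,\qquad\Delta=\Pi(W_1),\qquad Y=W_2+G+\Delta A,\qquad\mu=\gamma_L.
\]
Thus $W_1=ZB+\Delta$, and $\Delta A$ and $Y$ have zero diagonal.
Let $\ep=\ep_t=(1-\eta)^t$ and $g=g_t=1-\ep_t$.
The number $g$ will be the approximate gain of the network, which rises from $0$ to $1$ during training.

\begin{definition}
The parameter $\Theta$ is \emph{admissible at step} $t\ge1$ if
\begin{align}
\|Z-gI\|&\le g\mu,\label{c1}\\
\|\Delta\|_{(k)}&\le g\theta^2\omega,\label{c2}\\
\|Y\|_k&\le\tfrac12(1+g)\omega\mu,\label{c3}\\
\gamma\le\theta\quad&\text{and}\quad\mu\ge\tfrac12\theta\sqrt\ep.\label{c4}
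\end{align}
\end{definition}
For admissible parameters, \eqref{eq:thr}, \eqref{eq:ass}, and \eqref{c4} give
\begin{equation}
\mu\le\gamma_l\le\gamma_1=\theta,\quad\gamma_{l-1}\le2\gamma_l,\quad\sigma\le\theta^4\omega\mu,\quad
\theta(\mu+\ep)\le\mu(\theta+2\sqrt\ep)\le3\mu.
\label{eq:scales}
\end{equation}

\begin{lemma}\label{lem:adm}
Let $\Theta$ be admissible, and put $N=W_1/g$, $\rho=\tau/g$, and $E=NA+W_2-I$.
Then $\|N\|_{(k)}\le2$, $\rho=1+O(\theta)$, $gE_d=Z-gI$, and
\[
\|E_d\|\le\mu,\quad\|E_o-Y\|_k=O(\theta\omega\mu),\quad\|E_o\|_k\le2\omega\mu,\quad\|W_2\|_k\le2\omega\theta.
\]
\end{lemma}
\begin{proof}
We have $N=(Z/g)B+\Delta/g$. By \eqref{c1} and \eqref{c2}, $\|N\|_{(k)}\le2$ and every row of $N$ has norm $1+O(\theta)$.
Multiplying by $A$ gives $E_d=Z/g-I$ and $E_o=Y+E_dG+(\ep/g)\Delta A$.
The last two terms have total norm at most $3\delta\mu+2\ep\theta^2\omega=O(\theta\omega\mu)$.
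The remaining bounds follow from \eqref{c3} and $W_2=Y-G-\Delta A$.
\end{proof}

Write $\x^l=g(\x+\br^l)$, so that $\br^0=-\x$. The input to layer $l$ is then
\begin{equation}
W_1\y+W_2\x^{l-1}=g(\x+E_d\x+\f^l),\qquad\f^l=E_o\x+W_2\br^{l-1}+N\e.
\label{eq:pre}
\end{equation}

\subsection{Gradient of the Unfolded Network}
\subsubsection{Analysis of the Forward Pass}
The first lemma involves no randomness.

\begin{lemma}\label{lem:unif}
Let $\Theta$ be admissible. Let $\x$ be any $k$-sparse vector with $\|\x\|\le a_+\sqrt k$, and let $\|N\e\|_{(k)}\le\sqrt k\mu/4$.
Then, for every $l$, the active set has at most $2k$ elements and $\|\x^l-\x\|\le C\sqrt k(\gamma_l+\ep)$.
\end{lemma}
\begin{proof}
Suppose that $\br^{l-1}$ is $2k$-sparse and $\theta\|\br^{l-1}\|\le a_+\sqrt k\gamma_l$. This holds for $l=1$.
By Lemma \ref{lem:adm},
\[
\|\f^l\|_{(k)}\le(2+2\sqrt2)\omega a_+\sqrt k\gamma_l+\sqrt k\mu/4\le\sqrt k\gamma_l/2.
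\]
Since $\rho>1/2$, fewer than $k$ entries of $\f^l$ have magnitude at least $\rho\gamma_l$.
By \eqref{eq:pre}, $\x+\br^l=S_{\rho\gamma_l}(\x+E_d\x+\f^l)$, so fewer than $k$ coordinates outside the support of $\x$ are active.
Hence $\br^l$ is $2k$-sparse and
\[
\|\br^l\|\le\|E_d\x\|+2\|\f^l\|_{(k)}+\rho\gamma_l\sqrt k\le(a_++3)\sqrt k\gamma_l.
\]
As $\gamma_l\le2\gamma_{l+1}$ and $\theta$ is small, the induction continues. Finally, $\x^l-\x=g\br^l-\ep\x$.
\end{proof}

To compute gradients we use the \emph{oracle network}
\[
\x^l=D(W_1\y+W_2\x^{l-1})-\lambda_l\s,
\]
with $D^l$ and $\operatorname{sign}(\x^l)$ replaced by $D$ and $\s$ in \eqref{eq:bp}.
It is used only in the analysis. Its vectors belong to the following class.

\begin{definition}
Let $\bxi=N\e_0$. A \emph{response} is a random vector $\bv=\Phi\x+\Psi\s+\Gamma\bxi$, where $\Phi,\Psi,\Gamma$ are restricted polynomials.
Its weight $w(\bv)$ is the infimum of $w(\Phi)+w(\Psi)+w(\Gamma)$.
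\end{definition}
Note that $\bv=D\bv$ and $w(DM\bv)\le3\|M\|_kw(\bv)$.

\begin{lemma}\label{lem:resp}
Let $\Theta$ be admissible, and let $\bv,\bv'$ be responses.
\begin{enumerate}
\item[(a)] $\|\E[\bv\bv'^T]_o\|_k\le Cp^2w(\bv)w(\bv')$ and $|\E\,\bv^T\bv'|\le Ck\,w(\bv)w(\bv')$.
\item[(b)] $\|\E[\bv\y^T]\|_{(k)}\le Cp\,w(\bv)$ and $\|\Pi(\E[\bv\y^T])\|_{(k)}\le Cp\,\theta^3w(\bv)$.
\item[(c)] For fixed $\bu$, conditionally on $J$, the variable $\bu^T\bv$ is $Cw(\bv)\|D\bu\|$-sub-Gaussian.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.
Identity \eqref{eq:pre} also holds for the oracle network, where it gives
\[
\br^l=\bd^l+D\f^l,\qquad\bd^l=E_d\x-\rho\gamma_l\s.
\]
Call a sample \emph{regular} if its oracle vectors satisfy $\|\f^l\|_\infty\le\gamma_l/2$ for all $l$.

\begin{lemma}\label{lem:oracle}
Let $\Theta$ be admissible. The oracle vectors satisfy
\begin{equation}
w(\br^l)\le6\gamma_l,\quad w(D\f^l)\le13\omega\gamma_l\quad(l\ge1),\qquad
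w\big(D(\f^l-E_o\x)\big)\le C\omega\theta\gamma_l\quad(l\ge2).
\label{eq:fw}
\end{equation}
With probability at least $1-e^{-\Lambda/\theta}$, they satisfy $\|\f^l\|_\infty\le\gamma_l/4$ for all $l$.
On a regular sample, the true and oracle networks have the same forward and backward passes.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:adm}, $w(\bd^l)\le5\gamma_l$ and $w(D\f^1)\le12\omega\theta+\sigma$.
For $l\ge2$, the bound $w(\br^{l-1})\le12\gamma_l$ gives $w(D(\f^l-E_o\x))\le72\omega\theta\gamma_l+\sigma$.
Together with $w(DE_o\x)\le6\omega\mu$, this proves \eqref{eq:fw} by induction.

Apply Lemma \ref{lem:resp}(c) with $\bu$ a row of $E_o$ or $W_2$, and note that each entry of $\bxi$ has variance at most $4$.
It follows that each entry of $\f^l$ is $C\omega\gamma_l$-sub-Gaussian. For $l=1$ this uses $\gamma_1=\theta$.
The failure probability is therefore at most $2mL\exp(-1/(C\omega^2))\le e^{-\Lambda/\theta}$.

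On a regular sample, the vector $\x+E_d\x+\f^l$ has magnitude less than $\rho\gamma_l$ outside $J$.
On $J$, it has the signs of $\x$ and magnitude at least $(1-\theta)a_--\theta/2>\rho\gamma_l$.
Induction on $l$ gives equal outputs, $D^l=D$, and $\operatorname{sign}(\x^l)=\s$.
\end{proof}

\subsubsection{Analysis of the Backward Pass}
In the oracle network, $\h^L=g\br^L-\ep\x$ and $\h^{l-1}=DW_2^T\h^l$. Hence
\begin{equation}
w(\h^l)\le(6\omega\theta)^{L-l}(6\mu+\ep),\qquad\sum_{l<L}w(\h^l)\le C\omega\theta(\mu+\ep).
\label{eq:bw}
\end{equation}
From now on, $\E H$, $\E\nabla_2$, and $\E\psi_l$ refer to the oracle network.

\begin{theorem}\label{thm:grad}
If $\Theta$ is admissible, then, with matrix remainders measured in $\|\cdot\|_k$,
\begin{align}
\E\nabla_2/p_2&=g^2Y+O\big(\omega\mu(\theta+\sqrt\ep)\big),\label{g1}\\
(\E[H]A)_d/p&=Z-gI-(\ep+g\kappa\mu)I+O(\theta\mu),\label{g2}\\
\|\Pi(\E H)\|_{(k)}/p&=O(\theta^3\omega\mu),\label{g3}\\
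\E\psi_L/k&=\kappa\ep+g\mu-g\kappa\operatorname{tr}(E_d)/m+O(\theta\mu),\qquad
\sum_{l<L}|\E\psi_l|=O(k\theta\mu).\label{g4}
\end{align}
\end{theorem}
The proof is in the Appendix.
The theorem shows what each parameter learns.
The matrix $W_1$ adjusts the gain of each coordinate.
The matrix $W_2$ cancels the interference $Y$ between coordinates.
The gains can compensate at most a fraction $\kappa<1$ of the pull on the threshold, so the threshold keeps decreasing.
Its smaller step size makes it decrease more slowly than the interference, and the supports therefore remain correct.

\subsection{Conditions for Learning to Recover All Sparse Vectors}
Call a batch \emph{accurate} at an admissible $\Theta$ if the averages computed by the true network satisfy
\begin{equation}
\max\Big\{\frac{\|\bar H-\E H\|_{(k)}}{p},\ \frac{\|\bar\nabla_2-\E\nabla_2\|_k}{p_2},\ \frac1k\sum_l|\bar\psi_l-\E\psi_l|\Big\}\le\theta^3\omega\mu.
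\label{eq:acc}
\end{equation}
At $\Theta_0$ we have $H=-\x\y^T$, $\nabla_2=0$, and $\nabla_\gamma=0$. There, accuracy means $\|\bar H+pA^T\|_{(k)}\le p\theta^4\omega$.

\begin{theorem}\label{thm:inv}
Let $1\le t\le t_*$. If the batches at steps $0,\dots,t-1$ are accurate, then $\Theta_t$ is admissible at step $t$ and
\begin{equation}
\mu_t\le2\theta\max\{e^{-\alpha\eta t},2^{-L}\}.
\label{eq:decay}
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:samp}
Fix an admissible $\Theta$, a number $z\ge k\Lambda$, and a batch size $T_0\ge z\Lambda/(\theta^{11}p^2)$.
With probability at least $1-e^{-z}$, the averages computed by the oracle network satisfy \eqref{eq:acc} with the right side divided by $4$.
With the same probability, such a batch is accurate at $\Theta_0$.
\end{lemma}
Both proofs are in the Appendix. We can now state the main result.

\begin{theorem}\label{thm:sgd}
Under the assumptions of Section \ref{sec:ass}, run \eqref{eq:gd} from $\Theta_0=(0,0,\theta)$ for $t_*=\lceil L/(\alpha\eta)\rceil$ steps, each on a new batch of size
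\[
T_0=\lceil Km^2\Lambda^2/k\rceil.
\]
With probability at least $1-1/m$, the following hold.
\begin{itemize}
\item For every $k$-sparse $\x$ with $\|\x\|\le a_+\sqrt k$, and every $\e$ with $\|\e\|\le\frac\theta4 2^{-L}\sqrt k$, the final network satisfies
\begin{equation}
\|\x^l-\x\|\le2^{-l}\sqrt k\qquad\text{for all }l\in[L].
\label{eq:main}
\end{equation}
If instead $\e\sim\mathcal N(0,\sigma^2I)$, then with probability at least $1-1/m$ over $\e$, \eqref{eq:main} holds for all such $\x$.
\item For the same deterministic $\x$ and $\e$, the network at each step $1\le t\le t_*$ satisfies
\[
\|\x^L-\x\|\le C\sqrt k\max\{e^{-\alpha\eta t},2^{-L}\}.
\]
\item The final weights satisfy $\|W_2-(I-W_1A)\|_k\le2^{-L}$.
\end{itemize}
\end{theorem}
\begin{proof}
Each batch is independent of the current parameter.
By Lemma \ref{lem:oracle}, and Lemma \ref{lem:samp} with $z=k\Lambda/\theta$, it fails to be accurate with conditional probability at most $(T_0+1)e^{-\Lambda/\theta}$, provided that the parameter is admissible or equals $\Theta_0$.
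By Theorem \ref{thm:inv}, all iterates are admissible and satisfy \eqref{eq:decay}, except with probability at most
\[
t_*(T_0+1)e^{-\Lambda/\theta}\le C\theta^{-15}e^{4\Lambda-\Lambda/\theta}\le1/m.
\]

Since $\|N\e\|_{(k)}\le2\|\e\|\le\sqrt k\mu/4$, Lemma \ref{lem:unif} applies. With $\ep_t\le e^{-\eta t}$, it gives the second claim.
At step $t_*$, \eqref{eq:decay} forces $\gamma_l=\theta2^{1-l}$, and $\ep\le e^{-L/\alpha}\le\theta2^{-L}$.
The error at layer $l$ is then at most $C\theta2^{-l}\sqrt k$, which proves \eqref{eq:main}.
For Gaussian noise, the entries of $N\e$ have standard deviation at most $2\sigma\le2\theta^4\omega\mu$. Hence $\|N\e\|_\infty\le\mu/4$ with probability at least $1-1/m$, and Lemma \ref{lem:unif} applies again.
Finally, $W_2+W_1A-I=E-\ep NA$ has $\|\cdot\|_k$ norm at most $2\mu+3\ep\le2^{-L}$.
\end{proof}

The test vectors in \eqref{eq:main} need not resemble the training signals.
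Their supports and signs are arbitrary, and their nonzero entries may be arbitrarily small.
The next theorem treats a single training set that is reused in every epoch.

\begin{theorem}\label{thm:gd}
Under the assumptions of Section \ref{sec:ass} with $\sigma=0$, draw one training set of size
\[
T\ge KLm^4\Lambda^2/k
\]
and use all of it in each of the $t_*$ steps of \eqref{eq:gd}.
With probability at least $1-1/m$, all conclusions of Theorem \ref{thm:sgd} hold.
In particular, the final average training loss and the expected test loss are both at most $k4^{-L}/2$.
\end{theorem}
The proof is in the Appendix.

\textbf{Comparison with the PL$^*$ analysis:}
A network with $P$ parameters has an $mT\times mT$ tangent kernel of rank at most $P$.
Since $P\le Lm(m+n)$ even without weight sharing, the kernel condition of \cite{Shah} requires $T\le L(m+n)$.
The sample sizes above lie beyond this range.
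The loss becomes small because the network learns a recovery algorithm, so its memorization capacity plays no role.

\textbf{Comparison with ISTA:}
Consider \eqref{eq:ista} on noiseless data, with any $\gamma\ge0$ and any step size $\tau\le2/\|A\|^2$.
For such steps, $\frac12\|\y-A\x^l\|^2+\gamma\|\x^l\|_1$ does not increase, so $\|\y-A\x^l\|\le\|\y\|$.
Thresholding does not increase magnitudes. Thus, on the support of $\x$, the norm of the iterate grows by at most $\tau(1+\delta)\|\x\|$ per iteration.
Since $\|A\|^2\ge\|A\|_F^2/n\ge(1-\delta)m/n$, we obtain
\[
\|\x^l-\x\|\ge(1-3ln/m)\|\x\|.
\]
ISTA therefore needs at least $m/(6n)$ iterations to halve its initial error. For $\|\x\|=\sqrt k$, the trained network needs one layer.
Large steps with continuation are a known remedy when $A$ is available, and learned step sizes are known to exceed the classical ones \cite{XZ,Ablin}.
Theorem \ref{thm:sgd} shows that GD finds such an algorithm from examples alone.

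\section{Examples}
In this section $\eta=1$, $L\le m$, and constants may also depend on $\chi$.

\textbf{Number of measurements:}
A matrix with independent $\mathcal N(0,1/n)$ entries satisfies the RIP with high probability when $n\ge C\delta^{-2}k\ln(em/k)$ \cite[Ch.~9]{FR}.
The theorems therefore apply when $n\ge Ck\ln(em/k)\ln m$.
This is one logarithmic factor above the number of measurements required for stable uniform recovery by any method \cite[Chs.~10--11]{FR}.

\textbf{Number of samples:}
Since $\|A\x\|$ determines $\|\x\|$ up to a factor $1+O(\delta)$, a noiseless input can be rescaled so that \eqref{eq:main} bounds the relative error.
Relative error $\zeta$ for all $k$-sparse vectors then takes $O(\log(1/\zeta))$ layers, as many GD steps, and
\[
O\big((m^2/k)\log^2m\,\log(1/\zeta)\big)
\]
samples. This is nearly linear in $m$ when $m/k$ is polylogarithmic. For comparison, $m$ pairs are needed just to determine $A$.

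\textbf{Noise:}
Given a small $\sigma>0$, take the largest $L$ allowed by \eqref{eq:ass}.
Then \eqref{eq:main} gives an error of $O(\sigma\sqrt{k\log m})$, the usual rate of the LASSO with a known operator.

\section{Conclusion}
We proved that end-to-end GD, started from zero weights, turns LISTA into a linearly convergent algorithm that recovers all sparse vectors.
The analysis covers exact soft-thresholding, a learned threshold, an unknown operator, and nearly optimal sparsity.

The result has definite limits.
It uses shared weights, a zero diagonal in $W_2$, and the threshold form \eqref{eq:thr}.
The nonzero entries of the training signals must be bounded away from zero.
The constants are far from practical values, and no numerical study is included.
It would be interesting to treat untied layers, unfolded ADMM, Gaussian magnitudes, and operators for which a preconditioner must be learned.
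Another question is whether the sample size in Theorem \ref{thm:gd} can be reduced to that in Theorem \ref{thm:sgd}.

\appendix
\textit{Proof of \textbf{Lemma} \ref{lem:resp}:}
Given $J$, we have $\E\x\x^T=\E\s\s^T=D$, $\E\s\x^T=\kappa D$, and $\E\bxi\bxi^T=NN^T$, where $\|NN^T\|_k\le4$.
The cross moments with $\bxi$ vanish.
Thus $\E[\bv\bv'^T\mid J]$ is a restricted polynomial of weight at most $Cw(\bv)w(\bv')$.
Part (a) follows from \eqref{eq:weight}, taking the trace for the second bound.

For (b), write
\[
\E[\bv\y^T]=\E[\Phi+\kappa\Psi]_dA^T+\E[\Phi+\kappa\Psi]_oA^T+\sigma\E[\Gamma]N.
\]
The first term has $\|\cdot\|_{(k)}$ norm at most $Cp\,w(\bv)$, and $\Pi$ annihilates it.
By \eqref{eq:weight} and Lemma \ref{lem:rip}, the second has norm at most $Cp\sqrt\delta\,w(\bv)$.
For the third, splitting the summation index into blocks of size at most $k$ gives
\[
\|\E[\Gamma]N\|_{(k)}\le\Big(\|(\E\Gamma)_d\|+\frac2p\|(\E\Gamma)_o\|_k\Big)\|N\|_{(k)}\le Cp\,w(\Gamma).
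\]
Since $\sqrt\delta+\sigma\le2\theta^3$, part (b) follows.

For (c), a linear form in independent, centered, bounded or standard Gaussian variables is sub-Gaussian, with parameter proportional to the norm of its coefficients \cite[Sec.~2.6]{Vershynin}.
Given $J$, the coefficient vectors $\Phi^T\bu$, $\Psi^T\bu$, and $N^T\Gamma^T\bu$ have norms at most $w(\Phi)\|D\bu\|$, $w(\Psi)\|D\bu\|$, and $2w(\Gamma)\|D\bu\|$. Adding the three bounds proves (c).
\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Theorem} \ref{thm:grad}:}
Put $\q=g\bd^L-\ep\x=(gE_d-\ep I)\x-g\rho\mu\s$. Then $\h^L=\q+gD\f^L$ and $w(\q)\le C(\mu+\ep)$.

We have $\nabla_2=g\sum_{l\ge2}[\h^l(\x+\br^{l-1})^T]_o$.
By \eqref{eq:bw} and Lemma \ref{lem:resp}(a), the terms with $l<L$ contribute $O(p^2\omega\theta(\mu+\ep))$ to the mean. For $l=L$,
\begin{align*}
\h^L(\x+\br^{L-1})^T={}&\q(\x+\bd^{L-1})^T+gDE_o\x\x^T\\
&+\q(D\f^{L-1})^T+gD(\f^L-E_o\x)\x^T+gD\f^L(\br^{L-1})^T.
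\end{align*}
The first term has diagonal mean, because the signs are independent.
The second has mean $g\E[DE_oD]=gp_2E_o$.
By \eqref{eq:fw} and Lemma \ref{lem:resp}(a), the off-diagonal means of the other three are $O(p^2\omega\theta(\mu+\ep))$.
Replacing $E_o$ by $Y$ through Lemma \ref{lem:adm}, and using \eqref{eq:scales}, proves \eqref{g1}.

Next, \eqref{eq:scales}, \eqref{eq:fw}, and \eqref{eq:bw} give
\begin{equation}
w(\h^L-\q)+\sum_{l<L}w(\h^l)\le C\omega\mu.
\label{eq:rem}
\end{equation}
Also, $\E[\q\y^T]=p(gE_d-\ep I-g\rho\kappa\mu I)A^T$.
This matrix is annihilated by $\Pi$, so \eqref{eq:rem} and Lemma \ref{lem:resp}(b) give \eqref{g3}.
They also give \eqref{g2}, since $(A^TA)_d=I+O(\delta)$, $\delta(\mu+\ep)\le\theta\mu$, $\rho=1+O(\theta)$, and $\omega\le\theta$.
Finally,
\[
-\E\,\s^T\q=k\big(\kappa\ep+g\rho\mu-g\kappa\operatorname{tr}(E_d)/m\big),
\]
and \eqref{g4} follows from \eqref{eq:rem} and Lemma \ref{lem:resp}(a).
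\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Theorem} \ref{thm:inv}:}
After the first step, $g=\eta$, $W_2=0$, $\gamma=\theta$, and $\|W_1-\eta A^T\|_{(k)}\le\eta\theta^4\omega$. Hence
\[
\|Z-\eta I\|\le\eta(\delta+2\theta^4\omega),\qquad\|\Delta\|_{(k)}\le3\eta\theta^4\omega,\qquad\|Y\|_k\le3\delta+6\theta^4\omega.
\]
So $\Theta_1$ is admissible, and \eqref{eq:decay} holds for $t=1$.

Suppose that $\Theta_1,\dots,\Theta_t$ are admissible, where $t<t_*$.
A prime denotes step $t+1$, so $g'=g+\eta\ep=(1-\eta)g+\eta$.
By accuracy, \eqref{g1}--\eqref{g4} also hold for the batch averages.

\emph{Threshold.}
We have $\|E_d\|\le\mu$, and $\kappa\ep\ge(1-\kappa)\ep\mu$ because $\mu\le\theta\le\kappa$.
The main term of \eqref{g4} therefore lies between $(1-\kappa)\mu$ and $\ep+2\mu$.
If $\gamma>\theta2^{1-L}$, then $\mu=\gamma$ and the sum defining $\nabla_\gamma$ includes $l=L$. Since $\tau=g\rho$,
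\[
\tfrac12(1-\kappa)g\mu\le\bar\nabla_\gamma/k\le3(\mu+\ep).
\]
Otherwise $\bar\nabla_\gamma=0$. With $b=3\chi^2\theta$, both cases give
\begin{equation}
\mu-b\eta(\mu+\ep)\le\mu'\le\max\{(1-\alpha\eta g)\mu,\theta2^{1-L}\},
\label{eq:mu}
\end{equation}
and $\gamma'\le\gamma\le\theta$. Inequality \eqref{eq:mu} holds at all earlier steps too, including step $0$, where $g=0$.
By \eqref{eq:scales}, it implies
\begin{equation}
\mu'\ge(1-9\chi^2\eta)\mu.
\label{eq:slow}
\end{equation}
The left inequality in \eqref{eq:mu} also gives $\mu'-2b\ep'\ge(1-b\eta)(\mu-2b\ep)$.
Iterating, and using $1-b\eta\ge\sqrt{1-\eta}$, we get $\mu'\ge(\theta-2b)\sqrt{\ep'}$. This proves \eqref{c4}.
Iterating the right inequality, with $\eta\sum_{i\le t}g_i\ge\eta(t+1)-1$, proves \eqref{eq:decay} at step $t+1$.
Since $t<t_*$ and $g'\ge\frac12\min\{1,\eta(t+1)\}$, \eqref{eq:decay} yields
\begin{equation}
\sum_{i=0}^t\eta(\mu_i+\ep_i)\le\min\{2\eta(t+1),\,1+C\theta/\alpha\}\le Cg'/\chi^2.
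\label{eq:sum}
\end{equation}

\emph{Gains.}
Put $\phi=\frac1k\sum_l\gamma_l\bar\psi_l$. By \eqref{g4}, $\phi=\kappa\mu\ep+O(\theta\mu)$. The update of $W_1$ is
\begin{equation}
W_1'=W_1-\eta\bar H/p-\eta\phi W_1/\tau.
\label{eq:w1}
\end{equation}
Multiply by $A$ and take the diagonal. By \eqref{g2} and $Z/\tau=I+O(\theta)$,
\[
Z'-g'I=(1-\eta)(Z-gI)+\eta\kappa\mu(g-\ep)I+O(\eta\theta\mu).
\]
Since $|g-\ep|\le1$, \eqref{c1} and \eqref{eq:slow} give
\[
\|Z'-g'I\|\le\mu\big(g'-\eta(1-\kappa)+C\eta\theta\big)\le\mu(g'-9\chi^2\eta)\le g'\mu'.
\]
This proves \eqref{c1} at step $t+1$.

\emph{Remainder of $W_1$.}
Apply $\Pi$ to \eqref{eq:w1}. By \eqref{g3}, $|\phi|\le C\theta(\mu+\ep)$, and $\|\Delta\|_{(k)}/\tau\le2\theta^2\omega$,
\begin{equation}
\|\Delta'-\Delta\|_{(k)}\le C\eta\theta^3\omega(\mu+\ep)\le C\eta\theta^2\omega\mu.
\label{eq:delta}
\end{equation}
This also holds at all earlier steps, including step $0$.
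Summing the first bound and using \eqref{eq:sum},
\[
\|\Delta'\|_{(k)}\le Cg'\theta^3\omega/\chi^2=C\chi\,g'\theta^2\omega.
\]
For small $\chi$, this proves \eqref{c2}.

\emph{Interference.}
We have $Y'=Y-\chi\eta\bar\nabla_2/p_2+(\Delta'-\Delta)A$. By \eqref{c3}, \eqref{g1}, and \eqref{eq:delta},
\[
\frac{\|Y'\|_k}{\omega\mu}\le\frac{1+g}2-\frac{\chi\eta g^2}2+C\chi\eta\sqrt\ep+C\theta\eta.
\]
Use $g^2\ge1-2\ep$ and $C\sqrt\ep\le\frac14+C^2\ep$. For small $\chi$, the right side is at most
\[
\frac{1+g}2+(1+C^2)\chi\eta\ep-\frac{\chi\eta}4+C\theta\eta
\le\frac{1+g'}2-\frac{\chi\eta}8\le\frac{1+g'}2(1-9\chi^2\eta).
\]
Together with \eqref{eq:slow}, this proves \eqref{c3} and completes the induction.
\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Lemma} \ref{lem:samp}:}
We use Bernstein's inequality in the following form \cite[Thm.~2.10]{BLM}.
If $\E|X|^j\le\pi(jb)^j$ for all integers $j\ge2$, then the average of $T_0$ independent copies of $X$ is within
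\begin{equation}
Cb\big(\sqrt{\pi z'/T_0}+z'/T_0\big)
\label{eq:bern}
\end{equation}
of $\E X$ with probability at least $1-2e^{-z'}$.
We also use that the unit sphere of $\R^d$ has a $\frac14$-net of size at most $9^d$, and that maximizing a bilinear form over two such nets gives at least half its norm \cite[Ch.~4]{Vershynin}.
Put $\nu=\sqrt{z/(p^2T_0)}\le\theta^{9/2}\omega$.

If $M$ has zero diagonal and $U$ is a uniformly random subset of $[m]$, then $\bu^TM\bu'=4\E_U[\bu^TD_UMD_{U^c}\bu']$.
Thus, at the cost of a factor $4$, it suffices to test $\nabla_2$ on $k$-sparse unit vectors $\bu,\bu'$ with disjoint supports. For these,
\[
X=\bu^T\nabla_2\bu'=g\sum_{l\ge2}(\bu^T\h^l)\big(\bu'^T(\x+\br^{l-1})\big).
\]
By Lemma \ref{lem:resp}(c), \eqref{eq:bw}, and the Cauchy--Schwarz inequality,
\[
\E[|X|^j\mid J]^{1/j}\le Cj(\mu+\ep)\|D\bu\|\|D\bu'\|.
\]
Disjointness gives $\E\big[\|D\bu\|^2\|D\bu'\|^2\big]=p_2$. So \eqref{eq:bern} applies with $b=C(\mu+\ep)$ and $\pi=p_2$.
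There are at most $(9m)^{2k}$ pairs of net points, so we take $z'=Cz$. The deviation is at most $C(\mu+\ep)p^2\nu$.

For $H$, take a $k$-sparse unit vector $\bu$ and a unit vector $\bu'\in\R^n$.
Given $J$, the variable $\bu'^T\y$ is $C$-sub-Gaussian by the RIP.
The same argument applies with $\pi=\E\|D\bu\|^2=p$.
There are at most $(9m)^k9^n$ pairs of net points, and $z/p\ge m\Lambda$, so we take $z'=Cz/p$.
The deviation is at most $C(\mu+\ep)p\nu$.
This also covers $H=-\x\y^T$ at $\Theta_0$, with $\mu=\theta$ and $\ep=1$.

Finally, $|\psi_l|\le\sum_{i\in J}|h_i^l|$ is $Ck\,w(\h^l)$-sub-Gaussian.
Taking $\pi=1$ and $z'=Cz$, and summing over $l$ with \eqref{eq:bw}, gives a total deviation of at most $Ck(\mu+\ep)\nu$.
By \eqref{eq:scales}, $C(\mu+\ep)\nu\le C\theta^{7/2}\omega\mu\le\theta^3\omega\mu/4$, which proves all three bounds.
\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Theorem} \ref{thm:gd}:}
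We show that the training set is accurate at $\Theta_0$ and at every admissible parameter, for every step $t\le t_*$.
The conclusions then follow from Theorem \ref{thm:inv} and Lemma \ref{lem:unif}, as in the proof of Theorem \ref{thm:sgd}.

Fix $t\ge1$. The quantities $\gamma_l$, $\f^l$, $H$, $\nabla_2$, and $\psi_l$ depend on $\Theta$ only through $(W_1,W_2,\mu)$.
For admissible parameters, this point lies in a cube $[-2,2]^d$ with $d\le2m^2$.
In the oracle network, these quantities are polynomials of degree $O(L)$ in the weights and thresholds, with a division by $g\ge\eta$ in the case of $\f^l$.
The thresholds are $Cm$-Lipschitz on the cube, the samples have norm at most $C\sqrt k$, and each layer multiplies by a matrix of norm at most $2m$.
Hence all of them are $e^{CL\Lambda}$-Lipschitz on the cube, uniformly over samples.

Divide the cube into cells of side $e^{-L\Lambda/\theta}$, and select one admissible point from each cell that contains one.
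This gives at most $\exp(Cm^2L\Lambda/\theta)$ points.
Within a cell, each of the oracle quantities above, and hence its mean, changes by at most
\begin{equation}
e^{-L\Lambda/(2\theta)}\le\theta^4\omega\mu p^2/L.
\label{eq:cell}
\end{equation}

Put $z=m^2L\Lambda/\theta^2$ and $\pi_0=\theta^5\omega p^2/k$.
At each selected point, Lemma \ref{lem:samp} applies with $T_0=T$ and fails with probability at most $e^{-z}$.
Call a sample exceptional at that point if $\|\f^l\|_\infty>\gamma_l/4$ for some $l$.
By Lemma \ref{lem:oracle}, this has probability at most $e^{-\Lambda/\theta}\le\pi_0/6$.
By the Chernoff bound, more than $\pi_0T$ samples are exceptional with probability at most $2^{-\pi_0T}\le e^{-z}$.
A union bound over the points, the steps, and $\Theta_0$ shows that none of these failures occurs, with probability at least $1-1/m$.

Now take any admissible $\Theta$, and consider the selected point of its cell.
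By \eqref{eq:cell}, the oracle averages at $\Theta$ satisfy \eqref{eq:acc} with half the right side, and every nonexceptional sample is regular at $\Theta$.
By Lemma \ref{lem:oracle}, the true and oracle networks differ only on the exceptional samples.

On every sample, Lemma \ref{lem:unif} shows that the true network has active sets of size at most $2k$ and $\|\h^L\|\le C\sqrt k(\mu+\ep)$.
Consequently $\|\h^{l-1}\|\le2\|W_2\|_k\|\h^l\|\le\|\h^l\|/2$, and
\[
\|H\|+\|\nabla_2\|_F+\sum_l|\psi_l|\le Ck(\mu+\ep).
\]
The oracle network obeys the same bound by \eqref{eq:fw} and \eqref{eq:bw}, because $\|\bv\|\le a_+\sqrt k\,w(\bv)$ for a response without a noise term.
The exceptional samples therefore change the averages by at most $C\pi_0k(\mu+\ep)\le C\theta^4\omega\mu p^2$.
For small $\theta$, this is less than the remaining half of each tolerance in \eqref{eq:acc}.
\hfill\qedsymbol

\end{document}
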